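# Relaxation of Sparsity-Constrained Control Problems to Their Exact Convex Hulls

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quadratically invariant relaxation of a decentralized control problem may change the plant as well as the information constraint. We find the tightest such relaxation for real-rational plants and controllers under any sparsity constraint. It is the convex hull of the achievable closed-loop maps, and it is described by three explicit families of linear equations, expressing *paths*, *balance*, and *reciprocity*. We also find the convex hull for stabilizing controllers, when the plant is strictly proper and such a controller exists. In one example the resulting lower bound is exact, while every quadratically invariant enlargement of the constraint gives zero.

## 1 Introduction

When the best decentralized controller cannot be computed, a lower bound on its cost is still useful. It tells a designer whether to keep tuning local loops or to pay for more communication. A standard way to obtain one is to enlarge the set of admissible controllers until it is *quadratically invariant* (QI) [14, 15], and then solve a convex problem.

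Lessard and Lall [9] observed that quadratic invariance depends on how a problem is represented. They call a system *internally QI* if it has the same closed-loop maps as some QI system, whose plant may be different. The same freedom is available when relaxing a problem, and this raises a question: if the plant may be changed too, what is the tightest QI relaxation of a given system?

We answer this for real-rational plants and controllers with sparsity constraints. The tightest relaxation is the convex hull of the closed-loop maps, which turns out to be an affine space. Our main result lists its equations, in terms of the Youla parameter. A signal cannot arrive where no path leads. Each control station on a feedback cycle satisfies one trace identity. Finally, if the coupling between groups of stations reduces, in the manner of [9], to a symmetric matrix, then the reduced closed loop is symmetric. These identities are easy to verify; the work lies in showing that there are no others.

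Section 2 fixes notation, and Section 3 shows that the convex hull is affine. Section 4 finds its equations and treats stabilization, and Section 5 works through two examples.

**Prior Work.** Rotkowitz and Martins [15] found the smallest QI sparsity constraint containing a given one. It corresponds to the first of our three families, and we determine exactly when the other two add nothing. Sparsity invariance [4] gives convex restrictions, and hence upper bounds.

Internal quadratic invariance was developed in [9, 10]. Under rank assumptions, the set of closed-loop maps is convex only in the QI case [12]. Shin and Lall [16] compute the smallest algebraic variety containing this set by variable elimination. We know of no earlier description of its convex hull.

For diagonal controllers, our equations correspond to the directions in which all principal minors of the plant are stationary. Gartrell et al. [6] give partial results on these directions. The related question of when two matrices have *equal* principal minors was studied in [7, 13, 1] and settled in [3]. From this literature we borrow the use of rank-one couplings, the generic shift that removes zero entries [7], and the rank-one extension property [2]. The graph argument in Lemma 10 is in the spirit of Gallai [5]. The expansion in controller minors in Section 4.4 is standard in decentralized pole assignment [8].

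## 2 Preliminaries

Let $\mathcal R$ be the field of real-rational functions. Ranks, spans, and dimensions are over $\mathcal R$ unless stated otherwise, while convex hulls use real constant weights. We write $A[X,Y]$ for the submatrix with rows $X$ and columns $Y$, and $E_{uy}$ for a matrix unit.

The plant $P$ has blocks $P_{11},P_{12},P_{21}$, and $G=P_{22}\in\mathcal R^{m\times n}$. A controller $K\in\mathcal R^{n\times m}$ is **well-posed** if $I-GK$ is invertible. In that case, define

$$
h(K)=K(I-GK)^{-1},\qquad \hat G(K)=(I-GK)^{-1}G,\qquad f(P,K)=P_{11}+P_{12}h(K)P_{21}.
$$

For a subspace $S$, the sets $h(S)$ and $f(P,S)$ are the images of its well-posed elements. As in [9], neither properness nor stability is required; we impose both in Section 4.4. The pair $(P,S)$ is **QI** if $KGK\in S$ for all $K\in S$. The next fact is essentially from [11].

**Lemma 1.** *If $S$ is a subspace over $\mathcal R$ and $(P,S)$ is QI, then $\operatorname{conv}f(P,S)=P_{11}+P_{12}SP_{21}$.*

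**Proof.** Polarization gives $K_1GK_2+K_2GK_1\in S$ for $K_1,K_2\in S$, so $K(GK)^p\in S$ by induction. By the Cayley–Hamilton theorem, $K(I\pm GK)^{-1}\in S$ whenever the inverse exists. Thus $h(S)$ consists of the $Q\in S$ with $I+GQ$ invertible. This includes all but finitely many real multiples of each $Q\in S$. ∎

Except where noted, $S$ is now a **sparsity constraint**. That is, we are given a set of **links** $i=(u_i,y_i)$, each pairing an input with a measurement, and $S$ consists of all $K=\sum_i\kappa_iE_i$, where $E_i=E_{u_iy_i}$ and $\kappa_i\in\mathcal R$. We often treat the gains $\kappa_i$ as indeterminates, and write $\partial_i=\partial/\partial\kappa_i$.

The **signal graph** has the inputs and measurements as vertices. It has an arc $y_i\to u_i$ for each link, and an arc $u\to y$ whenever $G_{yu}\ne0$.

**Lemma 2.** *The entry $\hat G_{yu}$ is a nonzero function of the gains if and only if there is a path from $u$ to $y$.*

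**Proof.** This entry of the formal series $\sum_pG(KG)^p$ is a sum over walks from $u$ to $y$. A walk with the same monomial as a shortest path is also shortest, so it visits the same links in order of distance from $u$. It is therefore the same path, and the monomial does not cancel. ∎

We will also use **loop shifting**. Let $K_0\in S$ be well-posed, let $G_0=\hat G(K_0)$, and let $h_0$ be the map $h$ for the plant $G_0$. Since $I-G(K_0+K)=(I-GK_0)(I-G_0K)$,

$$
h(K_0+K)=h(K_0)+(I-K_0G)^{-1}\,h_0(K)\,(I-GK_0)^{-1}. \tag{1}
$$

Shifting $G_0$ by $-K_0$ recovers $G$. If only one gain is changed, then with $\gamma=(G_0)_{y_iu_i}$ and $1+q\gamma\neq0$, equation (1) becomes

$$
h(K_0+tE_i)=h(K_0)+q\,\partial_ih(K_0),\qquad t=\frac{q}{1+q\gamma}. \tag{2}
$$

## 3 Closed-Loop Laws

Our object of study is the set of linear equations that no admissible controller can violate.

**Definition 3.** *A matrix $N\in\mathcal R^{m\times n}$ is a **law** of $(G,S)$ if $\operatorname{tr}(NQ)=0$ for all $Q\in h(S)$. We write $H$ for the space of matrices $Q$ satisfying every law.*

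Equivalently, $H$ is the span of $h(S)$, or the span of the coefficients of the formal series $\sum_pK(GK)^p$.

**Theorem 4.** *For every sparsity constraint, $\operatorname{conv}f(P,S)=P_{11}+P_{12}HP_{21}$.*

**Proof.** It suffices to show that $H\subset\operatorname{conv}h(S)$. Equation (2) excludes at most one value of $q$, so $\operatorname{conv}h(S)$ contains each line $h(K_0)+\mathcal R\,\partial_ih(K_0)$. The directions of these lines span $H$. Indeed, if $N$ annihilates them all, then $\operatorname{tr}(Nh(K))$ is constant in the gains, and it vanishes at $K=0$. Choose finitely many lines whose directions span $H$. Averaging one point from each produces every element of $H$. ∎

**Corollary 5.** *Let $P^\circ$ be $P$ with $P_{22}$ replaced by zero. Then $(P^\circ,H)$ is QI and $f(P^\circ,H)=\operatorname{conv}f(P,S)$. If $(P',S')$ is any QI system with $S'$ a subspace over $\mathcal R$ and $f(P,S)\subset f(P',S')$, then*

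$$
P_{11}+P_{12}HP_{21}\subset P'_{11}+P'_{12}S'P'_{21}.
$$

*Equality holds if $f(P,S)=f(P',S')$.*

**Proof.** Every subspace is QI when $P_{22}=0$. For the rest, take convex hulls and use Lemma 1 and Theorem 4. ∎

So $H$ gives the tightest QI relaxation. If $(P,S)$ is internally QI through such a system $(P',S')$, then $H$ gives its convex reformulation, without our having to find $(P',S')$.

Changing the plant matters. Consider three scalar controllers on a discrete-time ring,

$$
G=z^{-1}\begin{bmatrix}0&0&1\\1&0&0\\0&1&0\end{bmatrix},\qquad K=\operatorname{diag}(\kappa_1,\kappa_2,\kappa_3).
$$

The only QI sparsity constraint containing $S$ is the centralized one. However, with $\delta=\kappa_1\kappa_2\kappa_3$,

$$
h(K)=\frac1{1-z^{-3}\delta}\begin{bmatrix}\kappa_1&z^{-2}\delta&z^{-1}\kappa_1\kappa_3\\ z^{-1}\kappa_1\kappa_2&\kappa_2&z^{-2}\delta\\ z^{-2}\delta&z^{-1}\kappa_2\kappa_3&\kappa_3\end{bmatrix}, \tag{3}
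$$

so every $Q\in H$ has $Q_{12}=Q_{23}=Q_{31}$. Section 5 turns this into a performance bound.

## 4 The Convex Hull

We first describe two families of laws, and prove that they span all laws when the signal graph is strongly connected. We then pass to general graphs and to stabilizing controllers.

### 4.1 Balance and Reciprocity

A **station** is a connected component of the undirected graph on the inputs and measurements whose edges are the links. Every $K\in S$ is block diagonal with respect to the stations. Let $\Pi_a$ and $\Pi'_a$ be the coordinate projections onto the measurements and the inputs of station $a$. Its **balance law** is $\Pi_aG-G\Pi'_a$, which is the equation

$$
\operatorname{tr}(\Pi_aGQ)=\operatorname{tr}(\Pi'_aQG). \tag{4}
$$

The second family comes from factoring the coupling between stations as in the joint input-output reduction of [9].

**Definition 6.** *A **reciprocal reduction** is a partition of the stations into $r\ge3$ groups, together with a factorization*

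$$
G=D+U\Gamma V,\qquad \Gamma=\Gamma^T\in\mathcal R^{r\times r}.
$$

*Here $D$, $U$, and $V$ are block diagonal with respect to the groups, each block $U_a$ is a nonzero column, and each block $V_a$ is a nonzero row. Such a partition is **reciprocal**, and it is **finest** if no other reciprocal partition refines it.*

The **reciprocity laws** of the reduction are the matrices $U\Omega V$ with $\Omega^T=-\Omega$. Together they say that $VQU$ is symmetric.

**Lemma 7.** *Let $K_0\in S$ be well-posed and let $G_0=\hat G(K_0)$.*

*i) The balance and reciprocity laws hold at $h(K_0)$, and so are laws.*

*ii) The map $N\mapsto(I-GK_0)^{-1}N(I-K_0G)^{-1}$ is a bijection from the laws of $G$ to those of $G_0$. It preserves balance laws. It carries the laws of each reciprocal reduction onto those of a reciprocal reduction of $G_0$ with the same partition.*

**Proof.** The bijection follows from (1). For $Q=h(K_0)$ we have $GQ=G_0K_0$ and $QG=K_0G_0$. The identity $K_0\Pi_a=\Pi'_aK_0$ then gives both (4) and

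$$
(I-GK_0)(\Pi_aG_0-G_0\Pi'_a)(I-K_0G)=\Pi_aG-G\Pi'_a.
$$

Now take a reciprocal reduction, and let $K_a$ be the blocks of $K_0$. We first arrange that $I-DK_0$ is invertible. Suppose a block $A_a=I-D_aK_a$ is singular. Block row $a$ of $I-GK_0$ has full rank, so $U_a$ is outside the range of $A_a$. If $(A_a-U_aV_aK_a)x=0$, it follows that $V_aK_ax=0$ and $A_ax=0$. Then $x$, padded with zeros, lies in the kernel of $I-GK_0$, so $x=0$. We may therefore replace $D_a$ by $D_a+U_aV_a$ and $\Gamma_{aa}$ by $\Gamma_{aa}-1$.

Set $U_0=(I-DK_0)^{-1}U$ and $V_0=V(I-K_0D)^{-1}$. The matrix $\Phi=VK_0U_0=V_0K_0U$ is diagonal, and

$$
(I-GK_0)U_0=U(I-\Gamma\Phi),\qquad V_0(I-K_0G)=(I-\Gamma\Phi)^TV.
$$

The first left-hand side has full column rank, so $W=(I-\Gamma\Phi)^{-1}$ exists. Hence $Vh(K_0)U=\Phi W$, which is symmetric. This proves item i. Moreover,

$$
G_0-(I-DK_0)^{-1}D=(I-GK_0)^{-1}(G-D)(I-K_0D)^{-1}=U_0(W\Gamma)V_0.
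$$

Since $W\Gamma$ is symmetric, this is a reciprocal reduction of $G_0$. The law $U\Omega V$ is carried to $U_0(W\Omega W^T)V_0$. ∎

### 4.2 Strongly Connected Systems

Throughout this subsection the signal graph is strongly connected. In particular, every vertex lies on a link. The **link matrix** of $G$ is $g_{ij}=G_{y_iu_j}$. A triple of distinct links is **reversible** if

$$
g_{ij}g_{jk}g_{ki}=g_{ji}g_{kj}g_{ik}. \tag{5}
$$

**Lemma 8.** *There is a well-posed $K_0\in S$ such that the link matrix $g$ of $\hat G(K_0)$ has no zero entry and satisfies the following for all distinct links $i,j,k,l,x$.*

*i) If $ijk$ and $ijl$ are reversible and $ikl$ is not, then $g[ij,kl]$ and $g[kl,ij]$ have rank one.*

*ii) If $g[ij,kl]$ has rank one, then $g[ijx,kl]$ or $g[ij,klx]$ has rank one.*

**Proof.** First let the gains be indeterminates. The entries are nonzero by Lemma 2, and $\partial_l\hat G=\hat GE_l\hat G$ gives $\partial_lg_{ij}=g_{il}g_{lj}$. The logarithmic derivative of (5) with respect to $\kappa_l$ is

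$$
\frac{g_{il}g_{lj}}{g_{ij}}+\frac{g_{jl}g_{lk}}{g_{jk}}+\frac{g_{kl}g_{li}}{g_{ki}}
=\frac{g_{jl}g_{li}}{g_{ji}}+\frac{g_{kl}g_{lj}}{g_{kj}}+\frac{g_{il}g_{lk}}{g_{ik}}.
$$

Scaling rows preserves this equation, reversibility, and rank. So we may assume that $g_{ia}=g_{ai}$ for $a=j,k,l$. The hypotheses of item i then say that $g_{jk}=g_{kj}$, $g_{jl}=g_{lj}$, and $g_{kl}\ne g_{lk}$. The equation becomes

$$
(g_{lk}-g_{kl})\left(\frac{g_{jl}}{g_{jk}}-\frac{g_{il}}{g_{ik}}\right)=0.
$$

Thus $g[ij,kl]$ has rank one, as does its transpose $g[kl,ij]$.

For item ii, write $(g_{jk},g_{jl})=\rho\,(g_{ik},g_{il})$. Applying $\partial_x$ to $g_{ik}g_{jl}-g_{il}g_{jk}=0$ gives

$$
(g_{jx}-\rho g_{ix})(g_{ik}g_{xl}-g_{il}g_{xk})=0,
$$

which is the required alternative.

The lemma concerns only which entries, $2\times2$ minors, and differences of the two sides of (5) vanish. These are finitely many rational functions of the gains. Choose a well-posed $K_0$ at which the nonzero ones stay nonzero. ∎

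By Lemma 7, applied to $K_0$ and to $-K_0$, it suffices to classify the laws of $\hat G(K_0)$. In the next two lemmas we therefore assume that the link matrix of $G$ itself has the properties in Lemma 8. For a law $N$, define

$$
\omega_{ij}=N_{y_iu_j}/g_{ij},\qquad c(i,j,k)=\omega_{ij}+\omega_{jk}+\omega_{ki}.
$$

The array $\omega$ determines $N$.

**Lemma 9.** *The array $\omega$ is antisymmetric, and $\omega_{ij}$ depends only on the stations of $i$ and $j$. If $c(i,j,k)\ne0$, then $ijk$ is reversible. Finally, $c=0$ if and only if $N$ is a combination of balance laws.*

**Proof.** Expand $\operatorname{tr}(Nh(K))=0$ in the gains. The coefficients of $\kappa_i$ and $\kappa_i\kappa_j$ give $\omega_{ii}=0$ and $\omega_{ij}+\omega_{ji}=0$. The coefficient of $\kappa_i\kappa_j\kappa_k$ then gives

$$
c(i,j,k)\,(g_{ij}g_{jk}g_{ki}-g_{ji}g_{kj}g_{ik})=0.
$$

By definition $\omega_{ij}$ depends on $i$ only through $y_i$, and by antisymmetry it depends on $i$ only through $u_i$. It is therefore constant on stations. If $c=0$, then $\omega_{ij}=\omega_{ik}-\omega_{jk}$ for any fixed $k$. Such differences are exactly the combinations of the arrays $\mathbf 1_{i\in a}-\mathbf 1_{j\in a}$ of the balance laws. ∎

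A partition **separates** a triple if its three links lie in different groups. The next lemma shows that one nonzero value of $c$ forces a reduction of the whole plant.

**Lemma 10.** *Suppose a law has $c(1,2,3)\ne0$ for links $1,2,3$. Then there is a reciprocal partition $\pi$ separating $1,2,3$ such that*

*i) on triples separated by $\pi$, the value of $c$ depends only on the groups;*

*ii) $\pi$ refines every reciprocal partition that separates $1,2,3$.*

**Proof.** Antisymmetry gives, for all links,

$$
c(i,j,k)=c(x,j,k)+c(i,x,k)+c(i,j,x). \tag{6}
$$

*Step 1: scaling.* Call a pair of links *symmetric* if $g_{ij}=g_{ji}$. A triple with no asymmetric pair is reversible. A triple with exactly one is not, so $c$ vanishes on it.

Since $123$ is reversible, we can scale rows $1,2,3$ of $g$ to make their three pairs symmetric. For any other link $x$, equation (6) shows that one of $x23$, $1x3$, $12x$ is reversible. We can therefore scale row $x$ to make $x$ symmetric with at least two of $1,2,3$. From now on $g$ denotes the scaled matrix, which still has the properties in Lemma 8.

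Call two distinct links *joined* if they are asymmetric or share an endpoint. Call a triple an *anchor* if $c$ is nonzero on it, its pairs are symmetric, and no link is asymmetric with two of its members. Thus $123$ is an anchor. No two members of an anchor are joined.

*Step 2: moving an anchor.* Take any anchor, again labeled $123$, and a link $1'$ joined to $1$. We claim that $1'23$ is an anchor.

If $11'$ is asymmetric, then $1'$ is symmetric with $2$ and $3$, and (6) gives $c(1',2,3)=c(1,2,3)$. If $1$ and $1'$ share an endpoint, this equality holds by Lemma 9. Then $1'23$ is reversible and has at most one asymmetric pair, so it has none.

It remains to exclude a link asymmetric with two of $1',2,3$. After exchanging $2$ and $3$ if necessary, such a link $2'$ is asymmetric with $1'$ and $2$. By the preceding paragraph, it is symmetric with $1$ and $3$, and $c(1,2',3)=c(1,2,3)$. But $c(1',2',3)=0$, since this triple has exactly one asymmetric pair. So $1$ and $1'$ lie in different stations, and must be asymmetric.

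The asymmetric pairs among these five distinct links are therefore exactly $11'$, $1'2'$, and $2'2$. Using (6) with $x=3$,

$$
c(1,1',2')=c(1',2',2)=-c(1,2,3)\ne0,
$$

so both of these triples are reversible. For this step only, scale rows and columns by equal factors so that $g_{3a}=g_{a3}=1$ for the other four links. Apply item i of Lemma 8 with $(i,j;k,l)$ equal to

$$
(2,3;1,1'),\quad(1,3;2,2'),\quad(1,2';1',3),\quad(1',2;2',3).
$$

The result is

$$
g_{12}=g_{1'2}=g_{12'}=:\beta,\qquad g_{11'}=g_{2'1'}=g_{2'2}=:\sigma,\qquad g_{1'1}=g_{1'2'}=g_{22'}=:\tau.
$$

One more application, with $(1',2';1,2)$, gives $\sigma\tau=\beta^2$. Item ii, with $(2,3;1,1')$ and $x=2'$, gives $\sigma=\beta$ or $\tau=\beta$. Hence $\sigma=\tau$, contradicting the asymmetry of $11'$. This proves the claim.

*Step 3: the reduction.* Let the groups of $\pi$ be the connected components of the relation "joined". They are unions of stations, and links in different groups are symmetric. By Step 2, $x23$ is an anchor for every $x$ in the group of $1$, so this group contains neither $2$ nor $3$. The same holds with the roles permuted, so $\pi$ separates $1,2,3$.

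Let $k,l$ be joined links in a group $Y$, and let $i,j$ lie in two other, distinct groups. Then $g[ij,kl]$ has rank one. If $kl$ is asymmetric, this is item i of Lemma 8. If $k,l$ share an endpoint, then their rows or their columns are proportional, and we use $g[ij,kl]=g[kl,ij]^T$. In both cases $c(k,l,i)=c(k,l,j)=0$, so (6) gives $c(k,i,j)=c(l,i,j)$. Since $Y$ is connected, item i follows.

There are at least two groups besides $Y$, so $g_{ik}/g_{il}$ is the same for all $i\notin Y$. Choose a representative $e_a$ in each group $Y_a$. By connectedness, each $k\in Y_a$ has a nonzero $v_k$ with $g_{ik}=v_kg_{ie_a}$ for all $i\notin Y_a$. By symmetry,

$$
g_{ij}=v_i\Gamma_{ab}v_j\quad\text{for } i\in Y_a,\ j\in Y_b,\ a\ne b,\qquad\text{where }\Gamma_{ab}=g_{e_ae_b}=\Gamma_{ba}.
$$

If row $i$ was scaled by $\rho_i$, this reads $G_{y_iu_j}=(v_i/\rho_i)\Gamma_{ab}v_j$. All factors are nonzero, so $v_i/\rho_i$ depends only on $y_i$, and $v_j$ only on $u_j$. These are the entries of $U$ and $V$. Taking $\Gamma_{aa}=0$, and $D$ to be the block-diagonal part of $G$, gives a reciprocal reduction.

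*Step 4: refinement.* Let $\pi'$ be a reciprocal partition separating $1,2,3$. Its factorization supplies a row scaling $\rho'$ under which links in different groups of $\pi'$ are symmetric: take $\rho'_i$ to be its entry of $V$ at $u_i$ divided by its entry of $U$ at $y_i$. Under each of $\rho$ and $\rho'$, the pairs within $123$ are symmetric and every other link is symmetric with at least two of $1,2,3$. So every other link is symmetric with some one of $1,2,3$ under both scalings. This forces $\rho'$ to be proportional to $\rho$. Joined links therefore lie in the same group of $\pi'$, which proves item ii. ∎

**Theorem 11.** *Suppose the signal graph is strongly connected and there are $s$ stations. Then the balance and reciprocity laws span all laws. The space of laws has dimension*

$$
s-1+\sum_{\pi}\binom{|\pi|-1}{2}, \tag{7}
$$

*where $\pi$ ranges over the finest reciprocal partitions and $|\pi|$ is the number of groups.*

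**Proof.** As above, we may assume the properties in Lemma 8. Since $G$ has no zero entry, the arrays of the reciprocity laws of a partition $\pi$ are exactly the antisymmetric arrays that depend only on the groups. Their functions $c$ form a space $Z_\pi$ of dimension $\binom{|\pi|}2-(|\pi|-1)=\binom{|\pi|-1}2$, and they vanish on triples that $\pi$ does not separate.

Let $N$ be a law with $c\ne0$, and take $\pi$ from Lemma 10. Subtract the reciprocity law whose array equals $\omega_{e_ae_b}$ on $Y_a\times Y_b$. By item i, this makes $c$ zero on the triples separated by $\pi$, and it leaves $c$ unchanged elsewhere. The support of $c$ strictly shrinks. After finitely many steps $c=0$, and Lemma 9 proves the first claim.

The map $N\mapsto c$ has a kernel of dimension $s-1$. Refining $\pi$ enlarges $Z_\pi$, so the image is the sum of the $Z_\pi$ over the finest partitions. Suppose two finest partitions separate the same triple. Some law has $c\neq0$ on it, so Lemma 10 gives a common reciprocal refinement, and the two are equal. Thus the summands have disjoint supports, and the sum is direct. ∎

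### 4.3 General Systems

A **loop component** is a strongly connected component of the signal graph with more than one vertex. For a loop component $C$, let $G_C$, $S_C$, and $Q_C$ denote restrictions to its inputs and measurements. Its stations and reciprocal reductions are those of $(G_C,S_C)$. Together with Theorem 4, the following is our main result.

**Theorem 12.** *For any real-rational $G$ and any sparsity constraint, a matrix $Q$ belongs to $H=\operatorname{conv}h(S)$ if and only if*

*i) $Q_{uy}=0$ whenever there is no path from $y$ to $u$;*

*ii) in each loop component $C$, the matrices $G_C$ and $Q_C$ satisfy (4) at every station;*

*iii) in each loop component $C$, the matrix $VQ_CU$ is symmetric for every reciprocal reduction.*

*The number of independent equations that items ii and iii add to item i is the sum of (7) over the loop components.*

**Proof.** Let $\mathcal J$ be the space of matrices supported on the pairs $(u,y)$ having a path from $y$ to $u$ but none from $u$ to $y$. Let $H_C$ be the space $H$ of $(G_C,S_C)$, padded with zeros. By Theorem 11, it suffices to prove that

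$$
H=\mathcal J\oplus\bigoplus_CH_C. \tag{8}
$$

Each entry of $\sum_pK(GK)^p$ is a sum over walks, and a walk that starts and ends in $C$ stays in $C$. So $H$ is contained in the right side. Controllers supported in $C$ show that $H_C\subset H$.

It remains to show that $\mathcal J\subset H$. By Lemma 2, choose $K_0$ so that $(G_0)_{yu}\ne0$ exactly when there is a path from $u$ to $y$. Let $H_0$ be the space $H$ for $G_0$. Given $E_{uy}\in\mathcal J$, let $j$ and $i$ be the first and last links on a simple path from $y$ to $u$. If $i=j$, then $E_{uy}\in S\subset H_0$. Otherwise, the coefficient of $\kappa_i\kappa_j$ in $h_0$ is

$$
E_iG_0E_j+E_jG_0E_i=(G_0)_{y_iu_j}E_{uy}+(G_0)_{yu}E_{u_jy_i}.
$$

The first scalar is nonzero and the second is zero. Hence $\mathcal J\subset H_0$.

By (1), $H=(I-K_0G)^{-1}H_0(I-GK_0)^{-1}$. Multiplication by $K_0G$ on the left or $GK_0$ on the right extends paths, and so preserves $\mathcal J$. The invertible map $X\mapsto(I-K_0G)X(I-GK_0)$ therefore takes $\mathcal J$ onto itself, and (8) follows. ∎

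Item i alone defines the smallest QI sparsity constraint $S^\star$ containing $S$ [15, Lemma 2 and Theorem 6].

**Corollary 13.** *We have $H=S^\star$ if and only if every loop component has a single station. If the signal graph is strongly connected, then $H=\mathcal R^{n\times m}$ when there is one station. When there are two, $H$ is given by the single equation $\operatorname{tr}(G_{12}Q_{21})=\operatorname{tr}(Q_{12}G_{21})$, with blocks indexed by station.*

**Proof.** The count (7) is zero exactly when $s=1$, and it equals one when $s=2$. In the latter case, (4) is the stated equation. ∎

For example, a tridiagonal controller has one station. With a strongly connected signal graph, every convex set containing its closed-loop maps contains all the centralized ones.

### 4.4 Stabilizing Controllers

Now let $G$ be strictly proper, though possibly unstable, in continuous or discrete time. Let $\mathcal A$ be the ring of proper stable functions in $\mathcal R$. A proper $K$ **stabilizes** $G$ if $h(K)$, $\hat G(K)$, $(I-GK)^{-1}$, and $(I-KG)^{-1}$ are stable. Write $S_{\rm st}$ for the set of such $K\in S$.

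We use the following standard facts [17]. The ring $\mathcal A$ is a principal ideal domain, and $\mathcal A/\phi\mathcal A$ has finite real dimension for $\phi\ne0$. A matrix over $\mathcal A$ is right-invertible if it has full row rank at every point of the closed unstable region, including infinity. If $G=A^{-1}B$ is a left coprime factorization, then each stabilizing controller is $XY^{-1}$ with $X,Y$ stable and $AY-BX=I$. Put $d=\det A$.

Let $\mathcal I$ be the set of pairs $\alpha=(\alpha_u,\alpha_y)$, consisting of a set of inputs and a set of measurements that can be perfectly matched by links. We include the empty pair, and write $K_\alpha=K[\alpha_u,\alpha_y]$. Then

$$
\det(I-GK)=\sum_{\alpha\in\mathcal I}a_\alpha\det K_\alpha,\qquad \det(I-GK)\,h(K)=\sum_{\alpha\in\mathcal I}C_\alpha\det K_\alpha. \tag{9}
$$

Here $a_\alpha=(-1)^{|\alpha_u|}\det G[\alpha_y,\alpha_u]$, and $C_\alpha$ is $(-1)^{|\alpha_u|-1}\operatorname{adj}G[\alpha_y,\alpha_u]$ padded with zeros, with $a_\emptyset=1$ and $C_\emptyset=0$. The first identity is the Cauchy–Binet formula, and the second is its derivative with respect to $G$. The polynomials $\det K_\alpha$ have disjoint sets of monomials. They are thus linearly independent, and the $C_\alpha$ span $H$.

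**Theorem 14.** *Suppose $G$ is strictly proper and $S_{\rm st}$ is nonempty. Then*

$$
\operatorname{conv}h(S_{\rm st})=\Big\{\,d\sum_\alpha p_\alpha C_\alpha\ \Big|\ p_\alpha\in\mathcal A,\ \ d\sum_\alpha p_\alpha a_\alpha=1\Big\}. \tag{10}
$$

*This set has the form $Q_0+\mathcal AQ_1+\dots+\mathcal AQ_\nu$, where $Q_1,\dots,Q_\nu$ is a basis of $H$. It has finite real codimension in the space of stable matrices satisfying the conditions of Theorem 12.*

**Proof.** Define

$$
p_\alpha(K)=\frac{\det K_\alpha}{d\det(I-GK)},\qquad \ell(p)=\sum_\alpha da_\alpha p_\alpha.
$$

The coefficients $da_\alpha$ are, up to sign, maximal minors of $[A\ \ B]$, so they are stable. For $K\in S_{\rm st}$, the function $p_\alpha(K)=\det K_\alpha\det Y$ is, up to sign, a maximal minor of $[Y^T\ X^T]^T$, so it is stable too. By (9), $\ell(p(K))=1$ and $h(K)=d\sum p_\alpha(K)C_\alpha$. For (10), it therefore suffices to show that $\operatorname{conv}p(S_{\rm st})$ contains every $p\in\mathcal A^{\mathcal I}$ with $\ell(p)=1$.

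Take $K_0\in S_{\rm st}$ and $q\in\mathcal A$ in (2). Since $\gamma$ is strictly proper, $t$ is proper. By (1), each of the four closed-loop maps changes by $q$ times a product of stable matrices, so $K_0+tE_i\in S_{\rm st}$. The minors of this controller are affine in $t$, and $\det(I-GK_0)$ is multiplied by $1-t\gamma$. It follows that

$$
p(K_0+tE_i)=p(K_0)+q\,\partial_ip(K_0). \tag{11}
$$

Let $\mathcal L\subset\mathcal A^{\mathcal I}\cap\ker\ell$ be the module generated by all these directions. Finitely many of them generate it. Averaging the corresponding lines (11) shows that $\operatorname{conv}p(S_{\rm st})$ contains a translate of $\mathcal L$. It remains to prove that $\mathcal L=\mathcal A^{\mathcal I}\cap\ker\ell$.

Fix $K_1\in S_{\rm st}$. It is enough to show that $\mathcal L$ and $p(K_1)$ generate $\mathcal A^{\mathcal I}$, and hence that their values span $\mathbb C^{\mathcal I}$ at each unstable point $\zeta$. Suppose a linear functional $\xi$ annihilates these values.

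Translating the frequency variable of $K_1$ by a small real number moves its poles and preserves its sparsity. It also preserves stabilization, since it perturbs the closed-loop state matrix only slightly. So some $K_2\in S_{\rm st}$ has no pole at $\zeta$. Likewise $K_2+\Delta\in S_{\rm st}$ for all small real constant $\Delta\in S$. Let $\mu(\Delta)$ be the vector of minors of $K_2(\zeta)+\Delta$ indexed by $\mathcal I$, and let $\ell_\zeta$ be $\ell$ with its coefficients evaluated at $\zeta$. Then

$$
p(K_2+\Delta)(\zeta)=\mu(\Delta)/\ell_\zeta(\mu(\Delta)),
$$

where the denominator is nonzero because $p_\emptyset$ is stable. All derivatives of $\xi(\mu)/\ell_\zeta(\mu)$ in $\Delta$ vanish, so this ratio is constant. The minors are linearly independent, so $\xi$ is a multiple of $\ell_\zeta$. But $\ell_\zeta$ equals one at $p(K_1)(\zeta)$, where $\xi$ vanishes. Hence $\xi=0$, which proves (10).

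The image of $\mathcal L$ under $p\mapsto d\sum p_\alpha C_\alpha$ is a submodule of $\mathcal A^{n\times m}$, so it is free. It spans $H$ over $\mathcal R$, because $a_\emptyset=1$ and $C_\emptyset=0$. The module $H\cap\mathcal A^{n\times m}$ is finitely generated, so some nonzero $\phi\in\mathcal A$ multiplies it into this image. The real codimension is therefore finite. ∎

## 5 Example Revisited

**The Ring.** The ring of Section 3 has three stations. It has no reciprocal reduction, because $G_{21}\ne0=G_{12}$. By Theorem 12, the balance laws $Q_{12}=Q_{23}=Q_{31}$ describe $H$ completely. By Theorem 14, the hull for stabilizing controllers consists of the matrices

$$
\begin{bmatrix}q_1&z^{-2}q_7&z^{-1}q_6\\ z^{-1}q_4&q_2&z^{-2}q_7\\ z^{-2}q_7&z^{-1}q_5&q_3\end{bmatrix},\qquad q_1,\dots,q_7\in\mathcal A.
$$

Take any $K^\ast\in S_{\rm st}$, and set $P_{12}=P_{21}=I$ and $P_{11}=-T$, where

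$$
T=h(K^\ast)+z^{-2}(E_{31}-E_{12}).
$$

This system is minimal in the sense of [9], so no strict reduction applies. The second term of $T$ is orthogonal to the hull, so every $Q$ in the hull satisfies

$$
\|Q-T\|_2^2=2+\|Q-h(K^\ast)\|_2^2.
$$

The relaxation gives the $\mathcal H_2$ bound $\sqrt2$, and certifies that $K^\ast$ is globally optimal.

Now let $S'$ be any real-linear space of controllers that contains the proper diagonal ones and is QI under the original $G$. This allows delay constraints as well as sparsity constraints. For proper $q$, polarizing $qE_{22}$ with $E_{11}$ gives $z^{-1}qE_{21}\in S'$. Polarizing this with $E_{33}$ gives $z^{-2}q(E_{31}+E_{23})\in S'$. The cyclic shifts of these matrices are in $S'$ too, and hence so are $z^{-2}qE_{31}$, $z^{-2}qE_{12}$, and $z^{-2}qE_{23}$. By (3), $T\in S'$. Every such relaxation therefore gives the bound zero.

**A Hidden Reciprocal Reduction.** Consider four scalar controllers and the plant

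$$
G=z^{-1}\begin{bmatrix}0&1&1&0\\1&0&1&0\\0&0&0&1\\1&1&0&0\end{bmatrix}.
$$

No diagonal scaling makes $G$ symmetric. Grouping the last two stations, however, gives $G=z^{-1}E_{34}+U\Gamma V$ with

$$
U=\begin{bmatrix}1&0&0\\0&1&0\\0&0&0\\0&0&1\end{bmatrix},\qquad
\Gamma=z^{-1}\begin{bmatrix}0&1&1\\1&0&1\\1&1&0\end{bmatrix},\qquad
V=\begin{bmatrix}1&0&0&0\\0&1&0&0\\0&0&1&0\end{bmatrix}.
$$

This is the only reciprocal partition. Grouping the first two stations leaves a one-way ring, and grouping any other pair leaves a coupling of rank two. By (7) there are $3+1$ independent laws, so $\dim H=12$. The reciprocity laws read $Q_{12}=Q_{21}$, $Q_{14}=Q_{31}$, and $Q_{24}=Q_{32}$.

## 6 Conclusion

For real-rational plants and controllers under a sparsity constraint, the convex hull of the closed-loop maps is the closed-loop set of a QI system. Paths, balance, and reciprocity give all the equations on its Youla parameter. For strictly proper plants that admit a sparse stabilizing controller, stabilization requires only stability of that parameter and finitely many further real equations.

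The resulting bound need not be attained, but no convex set containing the achievable closed-loop maps gives a better one. The classification does not cover general subspace constraints, such as those that force several stations to use the same controller.
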